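# The Optimality of Gradient Methods in Exact Real Arithmetic for Extremal Problems Given by Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The work spent on an extremal problem is usually estimated as the number of iterations times the cost of the derivatives used in one iteration. Kim, Nesterov, Skokov and Cherkasskii [1] determined the second factor for gradient methods (see also [2]). A program of length $T$ for a function $F$ can be rewritten mechanically as a program of length $O(T)$ for the gradient $F'$. The first factor is the subject of black-box complexity theory [3–7], which gives the number $\mathcal N(\varepsilon)$ of gradients needed to reach accuracy $\varepsilon$. Together they bound the total number of operations:

$$C^*(\varepsilon,T)=O(\mathcal N(\varepsilon)\,T).\tag{1}$$

The two factors are optimal under opposite assumptions. The gradient is cheap because the text of the program is available, while the lower bounds on $\mathcal N(\varepsilon)$ concern methods that cannot see this text. In $n$ variables, reading the program has already saved a factor of $n$ over difference quotients. For functions of special structure it also overcomes the black-box bounds; see the survey [8]. Could some other treatment of the program improve (1) in general?

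We prove that in exact real arithmetic it cannot. We admit every randomized algorithm that uses arithmetic operations, square roots and comparisons. It may be designed for the particular program, and it receives all the numerical data. Nevertheless, in the worst case,

$$C^*(\varepsilon,T)=\Theta(\mathcal N(\varepsilon)\,T)\tag{2}$$

for all small $\varepsilon$ and all $T\ge\varepsilon^{-\kappa}$, where $\kappa$ is an absolute constant. This holds for the following problems, which are normalized in Section 3.

| Problem | $\mathcal N(\varepsilon)$ | Optimal method, with gradients from [1] |
|---|---|---|
| 1. Nonsmooth convex | $\varepsilon^{-2}$ | subgradient method |
| 2. Smooth convex | $\varepsilon^{-1/2}$ | fast gradient method |
| 3. Smooth $\mu$-strongly convex, $\sqrt\varepsilon\le\mu\le1/4$ | $\mu^{-1/2}\ln(1/\varepsilon)$ | fast gradient method with restarts |
| 4. Stationary point of a smooth function | $\varepsilon^{-2}$ | gradient descent |

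No complexity hypothesis is used. We also transfer black-box lower bounds for arbitrary finite families of continuous piecewise polynomial functions. That result needs longer programs and the operation $\operatorname{sign}$.

Three restrictions should be kept in mind. Operations on real numbers have unit cost, and rounding, bit operations and transcendental functions are excluded. The hard data contain a very large scale factor, which we do not bound, so nothing is asserted about bit complexity. The hard programs use $|\cdot|$ even when the function computed is smooth, so nothing is asserted about subclasses such as quadratic functions.

For objectives given by programs, the closest earlier results concern nonconvex problems and are conditional. They establish completeness for classes of search problems [9, 10] or use cryptographic obfuscation [11]. We know of no earlier unconditional bound of the form (2). Transferring query bounds to a stronger model by encoding the input is an idea familiar from communication complexity [12]. Our proof builds on Strassen's degree bound [13] and its combination with differentiation [2, 14]. Leading terms at infinitesimally perturbed inputs were used for decision trees in [15].

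Section 2 shows how a program can be made to act as a black box. The differentiation algorithm of [1] is the main tool of the proof. Section 3 derives (2).

## 2. Concealing a function in its program

A *program* is a straight-line sequence of instructions $+,-,\times,|\cdot|$, with real constants allowed. Its inputs are the variables $x\in\mathbb R^n$ and a real vector $\theta$ of *data*. It computes a function $F_\theta(x)$. Its *length* is the number of inputs and instructions. A *program with signs* may also use $\operatorname{sign}$.

An *algorithm* is a finite algebraic computation tree. It receives $\theta$ and, if randomized, finitely many independent uniform numbers from $[0,1]$. It may use arbitrary real constants, perform $+,-,\times,/,\sqrt{\ }$, and branch on the sign of a computed number. At a leaf it returns some of the computed numbers. An undefined operation counts as reaching a failure leaf. The *cost* is the largest number of steps on a path.

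We first describe how to store numbers so that they are expensive to retrieve. A *table* is a vector of integers $c=(c_1,\dots,c_M)$. Its positions are called *cells*, and cell $j$ has an integer *level* $t_j\ge28$. Put

$$G_t(a)=a^{D}+a^{D^2},\qquad D=2^t.$$

Given $a_j\in(0,1)$, $\nu_j\in(0,1/4)$ and $E>0$, we encode the table by the data

$$\theta=(a,b,E),\qquad b_j=G_{t_j}(a_j)+\frac{c_j+\nu_j}{E}.\tag{3}$$

By repeated squaring, cell $j$ can be read in $2t_j+3$ operations:

$$c_j+\nu_j=E\,\bigl(b_j-G_{t_j}(a_j)\bigr).\tag{4}$$

The next theorem says that no algorithm has substantially better access to the table. A *reading procedure* is a deterministic rule that looks up entries of $c$ one after another, choosing each cell in the light of earlier answers. Its other computations are unrestricted.

**Theorem 1.** *Let $A$ be a deterministic algorithm of cost at most $C$, and let $K$ be the field generated by its constants. Fix numbers $a_1,\dots,a_M,\nu_1,\dots,\nu_M$ that are algebraically independent over $K$. There is a reading procedure which, for every table $c$,*

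1. *names the leaf that $A$ reaches on the data (3) for all sufficiently large $E$;*
2. *reads at most $4C/t$ cells of level $t$, for each $t$.*

We use two published facts about affine varieties over an algebraically closed field of characteristic zero.

**(A)** If an irreducible variety $V$ is not contained in a given quadric, every component of their intersection has degree at most $2\deg V$. The closure of an affine image of $V$ has degree at most $\deg V$ [16].

**(B)** On an irreducible variety $V$ of dimension $r$, the polynomials of degree at most $d$ give a space of functions of dimension at most $\deg V\cdot\binom{d+r}{r}$ [17].

*Proof.* Put $s_j=c_j+\nu_j$ and $\eta=1/E$. The numbers $a_j,s_j$ are algebraically independent over $K$.

Run $A$ over the field of real Puiseux series in $\eta$, where the sign of a series is the sign of its leading (lowest-order) coefficient. The computed series are algebraic over $\mathbb R(\eta)$, so they converge for small $\eta>0$. This run therefore follows the same path as the real runs for all large $E$. Write its nonzero results as

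$$y_i=\Phi_i\,\eta^{\rho_i}+\text{terms of higher order},\qquad \Phi_i\ne0.$$

Results equal to zero are replaced by the constant $0$.

*The reading procedure.* Let $J$ be the set of cells read so far. Let $K_J$ be the field of real numbers algebraic over $K(a,\,s_j:j\in J)$. The procedure represents each value by a series whose coefficients are polynomials over $K_J$ in indeterminates $S_j$, $j\notin J$. The true value is obtained by putting $S_j=s_j$. Initially the inputs are represented by $a_j$, $G_{t_j}(a_j)+S_j\eta$ and $\eta^{-1}$.

After each operation with a nonzero result, the procedure reads every cell whose indeterminate occurs in the leading coefficient. It then substitutes the values $s_j$ so obtained in all stored series.

The unread $s_j$ are algebraically independent over $K_J$, so substitution never annihilates a nonzero coefficient. Hence every nonzero stored series has a known real leading coefficient. Its sign is known, and by the binomial series its inverse and (if it is positive) its square root again have the required form. The procedure can thus follow $A$ to its leaf. It remains to count the cells read.

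*Differentiating the run.* Let $\mathbb F$ be the field of real numbers algebraic over $K(a,s)$. The partial derivatives with respect to $a_j$ and $s_j$ extend uniquely from $K(a,s)$ to derivations $\alpha_j$ and $\sigma_j$ of $\mathbb F$. We apply them to series coefficient by coefficient.

If cell $j$ is read, then $\sigma_j\Phi_i\neq0$ for some $i$. Indeed, at the moment of reading, $\Phi_i$ is a polynomial over $K_J$ in the unread numbers that involves $s_j$, and $\sigma_j$ vanishes on $K_J$. We can therefore choose rational $\lambda_i$ such that $\Phi=\sum\lambda_i\Phi_i$ satisfies $\sigma_j\Phi\ne0$ for every cell read. Set

$$g=\sum_i\lambda_i\eta^{-\rho_i}y_i=\Phi+o(1),$$

where $o(1)$ denotes a series of positive order. Introduce the derivations

$$\beta_j=\eta^{-1}\sigma_j,\qquad \gamma_j=\alpha_j-G_{t_j}'(a_j)\,\beta_j.$$

They vanish on $K$ and on the powers of $\eta$. Moreover $\beta_jb_j=\gamma_ja_j=1$, and each vanishes on all other inputs. By the chain rule, $\gamma_jg$ and $\beta_jg$ are the components, at $a_j$ and $b_j$, of the gradient obtained by the backward sweep of [1] through the computation of $g$.

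If cell $j$ is read, then $\sigma_jg$ has order exactly zero, while $\alpha_jg$ has no terms of negative order. Consequently

$$r_j:=-\frac{\gamma_jg}{\beta_jg}=G_{t_j}'(a_j)-\eta\,\frac{\alpha_jg}{\sigma_jg}=G_{t_j}'(a_j)+o(1).\tag{5}$$

Fix a level $t$ and put $D=2^t$. Let $I$ be the set of cells of this level that are read, and suppose $k=|I|\ge1$. Since $aG_t'(a)=Da^D+D^2a^{D^2}$, equations (3) and (5) give, for $j\in I$,

$$u_j:=\frac{D^2b_j-a_jr_j}{D^2-D}=a_j^{D}+o(1),\qquad v_j:=b_j-u_j=a_j^{D^2}+o(1).\tag{6}$$

*The degree estimate.* Let $K'$ be the algebraic closure in $\mathbb C$ of $K(a_j,s_j:j\notin I)$. Let $L$ be the field of Puiseux series over $K'$. It is algebraically closed and contains $K$, the powers of $\eta$, and the inputs $a_j,b_j$ with $j\notin I$.

The numbers $a_j,s_j$ with $j\in I$ are algebraically independent over $K'$. Comparison of coefficients shows that they are independent over $L$. Hence so are the $2k$ elements $a_j,b_j$, $j\in I$.

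The point $w=(a_j,u_j,v_j)_{j\in I}$ is obtained from these $2k$ elements by affine operations over $L$ and at most $3C+2k$ products, quotients and square roots:

- at most $C$ occur in the run itself;
- at most $2C$ occur in the backward sweep, since an adjoint value $p$ requires $pu$ and $pv$ at a product $uv$, requires $p/v$ and $(p/v)y$ at a quotient $y=u/v$, and requires $p/(2y)$ at a root $y$;
- $2k$ are needed to form the elements $a_jr_j$.

For a tuple $z$, let $V(z)$ be the irreducible variety defined by all polynomial relations over $L$ among its entries. For the initial $2k$ elements it is an affine space, of degree one.

Append the results of the nonlinear operations one at a time. A new entry $y$ satisfies $y=\ell\ell'$, or $y\ell'=\ell$ with $\ell'\ne0$, or $y^2=\ell$, where $\ell,\ell'$ are affine in the earlier entries. This quadric does not contain $V(z)\times L$. The variety $V(z,y)$ still has dimension $2k$, so it is a component of their intersection. By (A),

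$$\dim V(w)\le2k,\qquad \deg V(w)\le2^{3C+2k}.$$

Consider the $D^{3k}$ monomials in $w$ with all exponents less than $D$. They are linearly independent over $L$. Otherwise, divide a relation by the lowest power of $\eta$ occurring in its coefficients and take the constant term. By (6), this gives a nontrivial relation over $K'$ among the products

$$\prod_{j\in I}a_j^{\,p_j+p_j'D+p_j''D^2},\qquad 0\le p_j,p_j',p_j''<D.$$

These are distinct monomials in algebraically independent numbers, a contradiction. Fact (B), with $d=3k(D-1)$, now yields

$$D^{3k}\le2^{3C+2k}\binom{3kD}{2k}\le2^{3C+2k}(17D^2)^k.$$

Thus $k(t-\log_268)\le3C$. Since $\log_2 68<7\le t/4$, we obtain $k\le4C/t$. ∎

*Remark.* Only products, quotients and square roots were counted. All lower bounds below therefore remain true if additions, subtractions and comparisons in the finite tree are free.

**Corollary 1.** *Let a table be drawn from a distribution with finite support. Let each leaf of a randomized algorithm of cost at most $C$ carry an answer whose correctness depends only on the table. Suppose that every procedure reading at most $4C/t$ cells of each level $t$ answers correctly with probability at most $p$. Then there are $a,\nu$ for which the algorithm's probability of success on the data (3) tends, as $E\to\infty$, to a limit not exceeding $p$.*

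*Proof.* Choose $a,\nu$ algebraically independent over the field $K$ of constants. For almost every random vector $\xi$ they remain independent over $K(\xi)$. For such $\xi$, Theorem 1 applies with $\xi$ included among the constants. The probability of success given $\xi$ is thus eventually constant in $E$ and at most $p$. Integrate over $\xi$ and use bounded convergence. ∎

We next store a function in the table. Let $Q\subseteq\mathbb R^n$ be a semialgebraic set and $\mathcal F$ a finite family of continuous functions on $Q$. Let $Q_1,\dots,Q_M\subseteq Q$ be nonempty semialgebraic sets, open in $\mathbb R^n$, whose union is dense in $Q$. Assume that every $f\in\mathcal F$ is a polynomial on each $Q_j$.

To each $f$ we attach a semialgebraic set $X_f$ of acceptable answers. A *query* names an index $j$ and receives the polynomial $f|_{Q_j}$. Any oracle that reveals $f$ near one point of $Q_j$ can answer it.

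**Theorem 2.** *For all $T$ above a threshold depending on these objects, there is a program with signs, of length at most $T$, with the following property. Suppose that an algorithm of cost $C$ returns a point of $X_f$ with probability at least $2/3$ whenever $F_\theta$ coincides on $Q$ with some $f\in\mathcal F$. Then, for every distribution on $\mathcal F$, some deterministic method finds a point of $X_f$ with probability at least $2/3$ using at most $13C/T+1$ queries.*

*Proof.* Number the distinct polynomials $f|_{Q_j}$. Let cell $j$, of level $t=\lfloor T/3\rfloor$, contain the number of $f|_{Q_j}$.

Let $e_j(x)$ equal one if $j$ is the first index with $x\in\overline{Q_j}$, and zero otherwise. These are indicators of semialgebraic sets, so a program with signs computes them. Our program applies (4) to $\sum e_ja_j$ and $\sum e_jb_j$, and evaluates the polynomial whose number it obtains. By continuity it computes $f$ on all of $Q$. Its length is $2t+O(1)$, with a constant independent of $T$.

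Add to the algorithm $O(1)$ steps that determine which sets $X_f$ contain its output. Label each leaf with a fixed point lying in the same sets. Corollary 1 gives a reading procedure with success probability at least $2/3$. For large $T$ it reads at most $4(C+O(1))/t\le13C/T+1$ cells, and each reading is a query. ∎

The table in Theorem 2 may be exponentially large. We now obtain programs of polynomial length, without signs, for functions of the kind used in the lower bounds of [3–6].

Call $f:\mathbb R^N\to\mathbb R$ a *$\tau$-chain* if, for $0\le k\le N-2$,

$$|z_j|\le\tau\ \text{ for all }j>k\quad\Longrightarrow\quad f(z)=f(z_1,\dots,z_{k+1},0,\dots,0).\tag{7}$$

Below, $\|\cdot\|$ is the Euclidean norm and $B_R$ is the ball of radius $R$ about the origin.

**Theorem 3.** *There is an absolute constant $\kappa_0$ with the following property. Let a $\tau$-chain $f$ be computed by a program of length $S$. Let $R\ge\tau>0$, and let*

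$$T\ge\kappa_0\bigl(S+N^3(R/\tau)^8\bigr).\tag{8}$$

*There is a program of length at most $3T/4$ in $n=O(N^2(R/\tau)^4)$ variables, and a table for each sequence $i_1,\dots,i_N$ of distinct indices in $\{1,\dots,n\}$, such that:*

1. *with any data (3) encoding this table, the program computes $f(x_{i_1},\dots,x_{i_N})$ on $B_R$;*
2. *for every algorithm of cost at most $NT/100$, there are such data on which it returns a point $x\in B_R$ with $|x_{i_N}|>\tau$ with probability less than $1/2$.*

*Proof.* Set

$$P=\lceil16R^2/\tau^2\rceil,\qquad \Lambda=P(P+1),\qquad n=5N^2\Lambda.$$

A point of $B_R$ has at most $P$ coordinates exceeding $\tau/4$ in absolute value. Write $z_k=x_{i_k}$ and $i_0=0$.

*The table.* Each cell holds a list of at most $N$ indices. The list is padded with zeros and coded as an integer of $h=N\lceil\log_2(n+1)\rceil=O(n)$ binary digits. There are two kinds of cells.

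- *Cheap* cells have addresses $1,\dots,n$ and level $t'=\lfloor T/(8\Lambda)\rfloor$. The one at address $i_k$ holds $(i_1,\dots,i_k)$.
- *Dear* cells have addresses $0,\dots,n$ and level $t''=\lfloor T/16\rfloor$. The one at address $i_k$ holds $(i_1,\dots,i_{\min(k+1,N)})$.

All other cells hold the empty list, with code $0$. Thus a cheap cell recognizes a member of the sequence, and a dear cell discloses the next member. By (8), the two levels are distinct and at least $28$, with $t'\ge T/(9\Lambda)$ and $t''\ge T/17$.

*Elementary operations.* The operation $|\cdot|$ provides $\max$, $\min$ and the truncation $[u]=\min(1,\max(0,u))$. For integers $l,i$, the number $[1-|l-i|]$ is the indicator of $l=i$. An entry with a computed integer index can therefore be selected from an array of length $n$ in $O(n)$ instructions.

If $s=c+\nu$ with $c$ an $h$-digit code and $0\le\nu<1/4$, the highest digit of $c$ is $[4(s-2^{h-1})+2]$. Subtracting its contribution and repeating decodes the list in $O(h)$ instructions.

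All instructions are defined everywhere. A meaningless intermediate result is therefore harmless if it is later multiplied by zero.

*Locating the point along the chain.* Define

$$p(x)=\max_{1\le k\le N}\ k\,\bigl[\,2|z_k|/\tau-1\,\bigr]\in[0,N].$$

If $|z_k|\ge\tau$, then $p\ge k$. If $p>k-1$ with $k\geq1$, then $|z_j|>\tau/2$ for some $j\ge k$. Using cheap cells only, we compute $p$ and numbers $l_1,\dots,l_N$ such that

$$l_k=i_k\quad\text{whenever }k<p+1.\tag{9}$$

Divide $(\tau/4,\tau/2)$ into $P+1$ intervals of equal length $4\Delta$, with midpoints $\tau_r$. Put

$$\omega_r=\min_i\Bigl[\ \bigl||x_i|-\tau_r\bigr|/\Delta-1\Bigr],\qquad d_i^r=\bigl[(|x_i|-\tau_r)/\Delta\bigr].$$

The interior of some interval contains none of the numbers $|x_i|$, so some $\omega_r$ equals one. If $\omega_r>0$, then $d_i^r$ is the indicator of $|x_i|>\tau_r$. In that case, for $q=1,\dots,P$, the vector with entries

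$$e_i^{rq}=d_i^r\,\bigl[\,1-|d_1^r+\dots+d_i^r-q|\,\bigr]$$

marks the $q$-th such coordinate, and is zero if there is none.

For each of the $\Lambda$ pairs $(r,q)$, apply (4) at level $t'$ to $\sum_ie_i^{rq}a_i$ and $\sum_ie_i^{rq}b_i$, using the data of the cheap cells. Decode the result as $(l_1^{rq},\dots,l_N^{rq})$. Since $G_{t'}(0)=0$, the zero vector gives the empty list. Then compute

$$p^r=\max_q\Bigl(\sum_k[l_k^{rq}]\Bigr)\Bigl[\frac2\tau\Bigl|\sum_ie_i^{rq}x_i\Bigr|-1\Bigr],\qquad l_k^r=\max_ql_k^{rq}.$$

If $\omega_r>0$, every coordinate exceeding $\tau/2$ in absolute value is examined, and $\sum_k[l_k^{rq}]$ is the length of the list obtained. Hence $p^r=p$, and the numbers $l_k^r$ satisfy (9).

The weights $\omega_r\prod_{r'<r}(1-\omega_{r'})$ sum to one and vanish when $\omega_r=0$. Averaging $p^r$ and $l_k^r$ with these weights gives $p$ and the required $l_k$. Put $l_0=0$.

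*Evaluating the function.* For $\pi=0,1$, with sums over $0\le k\le N$ and $k\equiv\pi\pmod2$, compute

$$A_\pi=\sum_kl_k\,\bigl[\,3-3|p-k|\,\bigr],\qquad W_\pi=\sum_k\bigl[\,2-3|p-k|\,\bigr].$$

We have $W_0+W_1=1$. If $W_\pi>0$, exactly one $k$ of parity $\pi$ satisfies $|p-k|<2/3$, and (9) gives $A_\pi=i_k$.

For each $\pi$, select and read the dear cell at address $A_\pi$. Let $z^\pi$ be the vector of the coordinates of $x$ listed there, padded with zeros. If $W_\pi>0$, then $z^\pi$ retains the first $\min(k+1,N)$ entries of $z$. Also $p<k+1$, so $|z_j|<\tau$ for $j>k$. By (7), $f(z^\pi)=f(z)$. The program returns

$$W_0f(z^0)+W_1f(z^1)=f(z).$$

Its length is at most $2\Lambda t'+4t''+2S+O(n(\Lambda+N))$. The first two terms total at most $T/2$, and by (8) the others total at most $T/4$. This proves assertion 1.

*The lower bound.* Take an algorithm of cost at most $NT/100$. Append $O(n)$ steps that determine the set $H=\{i:|x_i|>\tau\}$ for its output. By (8), the cost is now at most $C=NT/80$. Call $H$ correct if $|H|\le P$ and $i_N\in H$. Every point described in assertion 2 gives a correct $H$.

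Choose the sequence $i_1,\dots,i_N$ uniformly at random. A procedure within the limits of Corollary 1 reads at most $68N/80<N$ dear cells and at most $N\Lambda/2$ cheap cells. If $|H|\le P$, let it finally read the cheap cells at the addresses in $H$ as well. It then makes at most $N\Lambda$ readings in all.

Call the longest list received so far the *known prefix*. Call a reading *lucky* if its address is a member of the sequence beyond this prefix. Until a lucky reading occurs, a cheap cell does not extend the prefix, and a dear cell extends it by at most one index. Fewer than $N$ dear cells are read, so a correct $H$ forces a lucky reading.

Condition on any history without a lucky reading. The rest of the sequence is then uniformly distributed over the indices that are neither in the known prefix nor among the addresses already tried. There are at least $n-N-N\Lambda\ge3N^2\Lambda$ such indices. The next reading is therefore lucky with probability at most $1/(3N\Lambda)$.

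It follows that $H$ is correct with probability at most $1/3$. By Corollary 1, for suitable $a,\nu$ and large $E$, the algorithm's average probability of success is less than $1/2$. It is then less than $1/2$ for some sequence. ∎

## 3. The difficulty of solving extremal problems

We now specify the problems of the introduction. In problems 1–3 the function $F$ is convex on $B_2$, and we seek $x\in B_1$ with $F(x)-\min_{B_1}F\le\varepsilon$.

1. $F$ is $1$-Lipschitz on $B_2$.
2. $F'$ is $1$-Lipschitz on $B_2$, and $\|F'(0)\|\le1$.
3. $F$ is as in problem 2 and is $\mu$-strongly convex on $B_2$, where $\sqrt\varepsilon\le\mu\le1/4$.
4. $F'$ is $1$-Lipschitz on $\mathbb R^n$, and $F(0)-\inf F\le1$. We seek $x$ with $\|F'(x)\|\le\varepsilon$.

An algorithm *solves* a problem for a given program if it succeeds with probability at least $2/3$ for every $\theta$ such that $F_\theta$ satisfies the stated conditions. Let $C^*(\varepsilon,T)$ be the supremum, over programs of length at most $T$, of the least cost of such an algorithm.

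**Theorem 4.** *There are absolute positive constants $\varepsilon_0,\kappa,\kappa_1,\kappa_2$ such that, for each of problems 1–4, all $0<\varepsilon\le\varepsilon_0$ and all $T\ge\varepsilon^{-\kappa}$,*

$$\kappa_1\,\mathcal N(\varepsilon)\,T\ \le\ C^*(\varepsilon,T)\ \le\ \kappa_2\,\mathcal N(\varepsilon)\,T,$$

*where $\mathcal N(\varepsilon)$ is given in the table of Section 1.*

The upper bounds follow from [1] and the standard methods [4], once the operation $|\cdot|$ is accounted for. Give it the formal derivative $\operatorname{sign}$, as in [1]. The resulting formal gradient is correct almost everywhere (compare [18]). Indeed, for fixed $\theta$, the possible choices of signs turn the instructions into finitely many polynomials in $x$. Off the zero sets of the nonzero ones, each argument of $|\cdot|$ locally keeps its sign or vanishes identically.

We therefore evaluate each gradient at a random point within distance $\delta$ of the requested one. In problem 1 this gives a $2\delta$-subgradient, which adds $2\delta$ to the error of the subgradient method. In problems 2–4 it gives the gradient to within $\delta$. Over a fixed number of steps, the iterates then differ from the exact ones by an amount that tends to zero with $\delta$, uniformly over the class. In problem 4 we return the iterate with the smallest computed gradient.

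The constant $\delta$ can be as small as we please. Each iteration costs $O(T)$, including projection onto the ball, because $n\le T$. This proves the upper bounds.

For the lower bounds we apply Theorem 3 to versions of the classical hard functions. The flattened quadratic in problems 2 and 3 follows [5], and the construction for problem 4 follows [6]. In every case $S=O(N)$, and both $N$ and $R/\tau$ are bounded by fixed powers of $1/\varepsilon$. Hence (8) holds when $\kappa$ is large enough, with room for $O(n)$ further instructions. In problems 1–3 we take $R=2$. As before, $z_k=x_{i_k}$.

### 1. Nonsmooth convex functions

Take $N=\lfloor1/(4\varepsilon^2)\rfloor$, $\tau=1/(4N^2)$ and

$$F(x)=f(z)=\max_{1\le k\le N}(z_k-2k\tau).$$

This function is convex and $1$-Lipschitz. If $|z_j|\le\tau$ for all $j>k$, no term with index above $k+1$ exceeds term $k+1$. The same holds after truncation, so $f$ is a $\tau$-chain.

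Its minimum on $B_1$ is at most $-N^{-1/2}-2\tau$. If $|z_N|\le\tau$, then $f(z)\ge-(2N+1)\tau$, and the error exceeds

$$N^{-1/2}-\frac1{2N}\ge\frac1{2\sqrt N}\ge\varepsilon.$$

Every solution thus has $|z_N|>\tau$. By Theorem 3, finding one costs more than $NT/100$.

### 2. Smooth convex functions

Let

$$\varphi(u)=\tfrac12\max(0,|u|-2\tau)^2.$$

This function is convex, has a $1$-Lipschitz derivative, and vanishes on $[-2\tau,2\tau]$. Take $N=\lfloor1/(6\sqrt\varepsilon)\rfloor$, the constant $z_0=N^{-1/2}$, and $\tau=z_0/(6N)$. Put

$$F(x)=f(z)=\frac14\sum_{k=1}^N\varphi(z_{k-1}-z_k).$$

The difference operator has norm at most $2$, so $F'$ is $1$-Lipschitz. Also $\|F'(0)\|\le1$. A term whose two coordinates are at most $\tau$ in absolute value vanishes, which gives (7).

The minimum is zero and is attained in $B_1$, at $z_1=\dots=z_N=z_0$. If $|z_N|\le\tau$, Jensen's inequality gives

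$$f(z)\ge\frac N4\,\varphi\Bigl(\frac{z_0-\tau}N\Bigr)=\frac{(z_0-(2N+1)\tau)^2}{8N}\ge\frac1{32N^2}>\varepsilon.$$

Again the cost exceeds $NT/100$.

### 3. Strongly convex functions

Set

$$N=\Bigl\lfloor\frac{\ln(1/\varepsilon)}{48\sqrt\mu}\Bigr\rfloor,\qquad \tau=\frac\varepsilon{N+1},\qquad z_0=\mu^{1/4},\qquad q=\frac{1-\sqrt\mu}{1+\sqrt\mu}.$$

With $\varphi$ defined as before, let

$$f(z)=\frac{1-\mu}4\Bigl(\sum_{k=1}^N\varphi(z_{k-1}-z_k)+(1-q)\varphi(z_N)\Bigr),\qquad F(x)=f(z)+\frac\mu2\|x\|^2.$$

Then $f$ is a $\tau$-chain and $F$ satisfies the conditions of problem 3.

Let $F_0$ be obtained by replacing $\varphi(u)$ with $u^2/2$. The identity $q+q^{-1}-2=4\mu/(1-\mu)$ shows that its minimizer $x^*$ has $z_k^*=z_0q^k$ and all other coordinates zero. Moreover

$$\|x^*\|^2\le\frac{z_0^2q^2}{1-q^2}\le\frac14.$$

Since $0\le u^2/2-\varphi(u)\le2\tau|u|$, we have $0\le F_0-F\le(N+1)\tau=\varepsilon$ on $B_1$. A solution $x$ for $F$ therefore satisfies $F_0(x)-F_0(x^*)\le2\varepsilon$. By strong convexity,

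$$\|x-x^*\|\le2\sqrt{\varepsilon/\mu}\le2\varepsilon^{1/4}.$$

On the other hand, $z_0\ge\varepsilon^{1/8}$ and $\ln(1/q)\le3\sqrt\mu$, so $z_N^*\ge\varepsilon^{3/16}$. For small $\varepsilon$ it follows that $z_N>\tau$, and the cost exceeds $NT/100$.

### 4. Stationary points

Fix two bounded, nonnegative, nondecreasing, piecewise quadratic functions $\psi,\chi$ with Lipschitz derivatives, such that

$$\psi=0\ \text{ on }(-\infty,\tfrac12],\qquad\psi=1\ \text{ on }[1,\infty),\qquad\chi'=1\ \text{ on }[-2,1].$$

They are computed by programs of constant length. With $z_0=1$, the function

$$f(z)=-\sum_{k=1}^N\psi(z_{k-1})\,\chi(z_k)$$

is a $\frac12$-chain. It satisfies $|f|=O(N)$ and $\|f'\|=O(\sqrt N)$, and $f'$ is $O(1)$-Lipschitz. Take $R=\kappa_3\sqrt N$, with a large absolute constant $\kappa_3$, and put

$$U(x)=\bigl(1-\psi(\|x\|^2/R^2)\bigr)f(z)+\tfrac14\|x\|^2.$$

The first factor vanishes outside $B_R$. The program of Theorem 3 therefore yields a program that computes $U$ on all of $\mathbb R^n$.

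The gradient of this factor is $O(1/R)$ and is $O(1/R^2)$-Lipschitz. Hence, for an absolute constant $\kappa_4$, the gradient $U'$ is $\kappa_4$-Lipschitz and $U(0)-\inf U\le\kappa_4N$.

If $\|x\|\ge R/2$, then $\|U'(x)\|\ge R/4-O(\sqrt N)\ge1$ by the choice of $\kappa_3$. If $\|x\|<R/2$ and $z_N<1$, let $k$ be the first index with $z_k<1$. Then $\psi(z_{k-1})=1$, and

$$\frac{\partial U}{\partial z_k}\le-\chi'(z_k)+\frac{z_k}2<-\frac12,$$

both for $-2\le z_k<1$ and for $z_k<-2$. Thus $\|U'(x)\|\le1/2$ implies $x\in B_R$ and $z_N\ge1$.

Finally set $\lambda=2\kappa_4\varepsilon$, $N=\lfloor\lambda^{-2}\rfloor$ and

$$F(x)=\frac{\lambda^2}{\kappa_4}\,U(x/\lambda).$$

This function satisfies the conditions of problem 4, and $F'(x)=2\varepsilon\,U'(x/\lambda)$. Dividing a solution by $\lambda$ gives a point of the kind described in Theorem 3. The cost is therefore at least $NT/100-n\ge NT/200$. This completes the proof of Theorem 4. ∎

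*Remark.* In problems 1 and 2 the requirement that $T$ be at least a power of $1/\varepsilon$ cannot be dropped. Since $n\le T$, the ellipsoid method solves them in $T^{O(1)}\ln(1/\varepsilon)$ operations. We have not tried to minimize $\kappa$.

### 5. Convex problems of fixed dimension

Consider minimization on the cube $[-1,1]^n$ of a convex function that is $1$-Lipschitz in the maximum norm. Theorem IV.2 of [7] provides a finite family of piecewise linear functions of this kind, together with a first-order oracle. For a uniformly chosen member and small $\varepsilon$, finding an $\varepsilon$-minimum with probability $2/3$ requires $\Omega(n\ln(1/\varepsilon))$ calls.

Take the sets $Q_j$ to be open polyhedra on which every member is affine. A query in the sense of Theorem 2 is then answered by one call to this oracle. It follows that, for programs with signs and $T\ge T_0(n,\varepsilon)$, the worst-case cost is

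$$\Omega\bigl(n\ln(1/\varepsilon)\,T\bigr).$$

The center-of-gravity method [3] attains this order. It uses $O(n\ln(1/\varepsilon))$ values and gradients, computed at randomly perturbed points as above, with formal derivative zero for $\operatorname{sign}$. The rest of its work is bounded in terms of $n$ and $\varepsilon$ alone.
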